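# Linear information for global optimization with known and unknown Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study global minimization of $d$-variate functions with Lipschitz constant $L$ whose $\delta$-level sets have volume at most $D\delta^{d/2}$ for $\delta\le\varrho$. Horn showed that the best error with $n$ function values is of order $L^2D^{2/d}n^{-2/d}$. We determine what is gained if any linear functional may be evaluated at unit cost, assuming $\varrho<L^2D^{2/d}/4$ and $n$ large. If $L$ is known, even adaptive Monte Carlo methods gain at most an absolute constant, and non-adaptive ones keep the rate $n^{-1/d}$. If $L$ is unknown, the price of not knowing it disappears: one Monte Carlo method, which measures only sums of function values, is optimal up to an absolute constant on all these classes. Neither randomization alone nor linear information alone can achieve this.

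## 1 Introduction

Given $f:[0,1]^d\to\mathbb R$, we want to find a point at which $f$ is nearly minimal. Write $\|\cdot\|$ for the maximum norm and $\lambda$ for Lebesgue measure. Following HORN (2006), we say that $f\in F^d_{L,D,\varrho}$ if two conditions hold.

1. $|f(x)-f(y)|\le L\|x-y\|$ for all $x,y$.
2. The level sets $A(f,\delta)=\{x: f(x)\le\min f+\delta\}$ satisfy $\lambda(A(f,\delta))\le D\delta^{d/2}$ for $0<\delta\le\varrho$.

With $B:=L^2D^{2/d}$, the second condition reads
$$\lambda(A(f,\delta))^{1/d}\le\sqrt{B\delta}/L,\qquad 0<\delta\le\varrho. \tag{1}$$
For lower bounds we assume
$$\varrho<B/4, \tag{2}$$
which is also the range of Horn's bound for non-adaptive methods.

Horn proved that the optimal error with $n$ function values is of order $Bn^{-2/d}$, with or without randomization. Non-adaptive deterministic methods have only the rate $n^{-1/d}$. His algorithm for unknown $L\ge1$ has the optimal rate, but its error bound carries an extra factor $L^h$, where $h\ge3$ is a parameter.

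We ask how far these results can be improved with *linear information*: integrals, Fourier coefficients, or any other linear functionals, each at unit cost. Horn's lower bounds say nothing about this. They rest on finite families of fooling functions, and a single linear functional identifies every member of a finite family.

The table gives the answer. Each entry is the least factor in front of $Bn^{-2/d}$ that one method can guarantee for all admitted $L$, for large $n$ and up to absolute constants. In the last column $K\in\mathbb N$, and (2) is assumed for $L_0$.

| adaptive methods | $L$ known | $L\in[L_0,2^KL_0]$ unknown |
|---|---|---|
| function values, deterministic or Monte Carlo | $1$ (Horn) | $K^{2/d}$ |
| linear information, deterministic | $1$ | $K^{2/d}$ |
| linear information, Monte Carlo | $1$ | $1$ |

In Section 2 we construct the method behind the last entry. It knows none of $L,D,\varrho$, not even a range for them. In Section 3 we prove the lower bounds, and we show that adaption remains necessary. The main step is Lemma 6: locating one large coordinate of a bounded vector in $\mathbb R^N$ takes of order $N$ adaptive linear measurements, although each returns an exact real number.

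### 1.1 Earlier complexity results

Upper bounds under a level set condition go back to PEREVOZCHIKOV (1990). For known $L$, bounds for individual functions are due to BOUTTIER ET AL. (2020) and, with error certificates, to BACHOC ET AL. (2021) and ZHAO (2026). For unknown smoothness there are the methods of MUNOS (2011), MALHERBE, VAYATIS (2017) and BARTLETT ET AL. (2019). The last of these needs no parameters, and its bound loses only logarithmic factors in $n$. KRIEG (2026) compares randomized and deterministic optimization on convex symmetric classes. All these papers use function values.

For deterministic methods with linear information, WASILKOWSKI (1984) related optimization to uniform approximation. This requires a convex symmetric class, and $F^d_{L,D,\varrho}$ is not one. We know of no earlier sharp bound for adaptive Monte Carlo optimization with linear information, even on the class of all functions with Lipschitz constant $L$.

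**Remark 1** The closest lower bound techniques use Gaussian inputs; see HEINRICH (1992) for approximation and PRICE, WOODRUFF (2013) for a spike in noise. A standard Gaussian vector fits into a fixed cube only after its variances are reduced to $O(1/\log N)$. Such weak noise does not hide a spike from $o(N)$ pooled measurements. The linear lower bound of BAR-YOSSEF ET AL. (2004) for the maximum norm counts bits, not real numbers. We use a compactly supported cosine density, a type of prior familiar from BICKEL (1981), and show that the usual identity for the Fisher information survives adaption. The passage to Monte Carlo methods is the averaging argument of BAKHVALOV (1959).

Our algorithm combines the branch and bound scheme of Perevozchikov and Horn with pooling (DORFMAN (1943)) and random subset sums (FREIVALDS (1977)). That a rough estimate of a maximum norm is cheaper than an accurate one is known from data streams; see SAKS, SUN (2002).

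## 2 An optimization algorithm

We first fix the model. A deterministic method of cost $n$ computes
$$y_k=\ell_k(f),\qquad k=1,\dots,n,$$
and returns a point $\phi(y_1,\dots,y_n)\in[0,1]^d$. Here $\ell_k$ is any linear functional on the space of Lipschitz functions, and it may depend on $y_1,\dots,y_{k-1}$. If no $\ell_k$ depends on the data, the method is non-adaptive. A method that stops early is padded with repeated measurements.

In a Monte Carlo method $Q$, the $\ell_k$ and $\phi$ also depend on a random element $\omega$. We assume that $\phi$, and $\ell_k(g)$ for each fixed $g$, are jointly measurable in $\omega$ and the data. We put
$$\Delta(Q,f)=\mathbb E f(Q(f))-\min f,\qquad \Delta(Q,F)=\sup_{f\in F}\Delta(Q,f).$$
Let $e_n^{\rm lin}(F)$ be the infimum of $\Delta(Q,F)$ over all Monte Carlo methods of cost $n$. The constants $c_1,c_2,\dots$ are positive and absolute; in particular they do not depend on $d$. We have not optimized them.

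A *$j$-cube* is a closed dyadic subcube of $[0,1]^d$ with side $2^{-j}$, and $c(C)$ is the centre of a cube $C$. For $n\ge2000$ let $\nu$ be the largest power of two with $2000\,\nu^d\le n$.

The algorithm is built on a test of whether $f$ is nearly constant on each cube of a family. Let $\mathcal U$ be a nonempty family of at most $\nu^d$ $j$-cubes, with union $U$. Put
$$w:=|\mathcal U|^{1/d}/\nu=2^j\lambda(U)^{1/d}/\nu, \tag{3}$$
and let $t\ge0$ be the largest integer with $4^tw\le1$. Thus $4^{-t}<4w$. The test $T(\mathcal U,\delta)$ treats every $C\in\mathcal U$ and every $(j+t)$-cube $C'\subset C$ as follows.

1. Get $f(c(C))$ and $f(c(C'))$. Reject if they differ by more than $\delta$.
2. Split the $2^{td}$ centres of the $(j+2t)$-cubes in $C'$ into groups of $2^t$ points. For each group, draw $6t$ independent uniformly distributed subsets $G$. For each $G$ get $\sum_{y\in G}f(y)$ by one measurement, and reject if
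$$\Big|\sum_{y\in G}\big(f(y)-f(c(C'))\big)\Big|>\delta. \tag{4}$$

The test accepts if it never rejects. We call an acceptance *wrong* if the following property fails:
$$|f(x)-f(c(C))|\le4\delta\qquad\text{for all }x\in C\in\mathcal U. \tag{5}$$

**Lemma 2** *Let $f$ have Lipschitz constant $L$.*

*(a) The test makes at most $12\,\nu^dw^{1/4}$ measurements.*

*(b) If $L2^{-j}\le2\delta$, it accepts.*

*(c) If $L\lambda(U)^{1/d}\le\nu\delta/2$, the probability of a wrong acceptance is at most $64w^3$.*

**Proof.** (a) Since $|\mathcal U|4^{td}\le\nu^d$, the number of measurements is at most
$$2|\mathcal U|2^{td}+6t|\mathcal U|4^{td}2^{-t}\le(2+6t)2^{-t}\nu^d\le8\cdot2^{-t/2}\nu^d\le12\,\nu^dw^{1/4}.$$

(b) The differences in part 1 are at most $L2^{-j-1}\le\delta$. The sum in (4) has at most $2^t$ terms, each of modulus at most $L2^{-j-t-1}\le2^{-t}\delta$.

(c) Suppose that $x\in C$ violates (5). Choose a $(j+t)$-cube $C'$ and a $(j+2t)$-cube $C''$ with $x\in C''\subset C'\subset C$, and let $y=c(C'')$. By (3),
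$$|f(x)-f(y)|\le L2^{-j-2t-1}\le2Lw2^{-j}\le\delta.$$
If part 1 does not reject, then $|f(y)-f(c(C'))|>2\delta$. Hence, of two subsets that differ only in $y$, at least one satisfies (4). Each draw for the group of $y$ therefore rejects with probability at least $1/2$. The test accepts with probability at most $2^{-6t}\le64w^3$. □

The test inspects a grid of roughly $\nu^d$ points, but pays for only a fraction of them when $w$ is small. This lets us repeat it at every scale. Figure 1 defines the method $R_n$ for $n\ge2000$. For smaller $n$ it returns any fixed point.

```
get f at the centres of the ν^d cubes of side 1/ν;
set δ := largest minus smallest of these values;
set 𝒰 := {[0,1]^d};
while |𝒰| ≤ ν^d do        # abort once n measurements are used
    if T(𝒰,δ) rejects then
        replace each cube of 𝒰 by its 2^d dyadic children;
    else
        set f_* := min{ f(c(C)) : C in 𝒰 };
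        remove from 𝒰 all C with f(c(C)) > f_* + 4δ;
        set δ := δ/2;
    end if;
end while;
return the best point whose own value was measured;
```

Fig. 1. The algorithm $R_n$

**Theorem 3** *The method $R_n$ has cost $n$. For all $d,n\in\mathbb N$ and all $L,D,\varrho>0$,*
$$\Delta(R_n,F^d_{L,D,\varrho})\le c_1\big(Bn^{-2/d}+L^3\varrho^{-2}n^{-3/d}\big).$$

**Proof.** 1. *Easy cases.* Let $f\in F^d_{L,D,\varrho}$ and $s=\max f-\min f\le L$. The error never exceeds $s$. If $0<s\le\varrho$, then $1=\lambda(A(f,s))\le Ds^{d/2}$. So in every case
$$s\le D^{2/d}s^2+\varrho^{-2}s^3. \tag{6}$$
This settles $n<2000$. Otherwise $n^{1/d}\le4000\nu$, and it suffices to bound the error by an absolute multiple of
$$E:=B\nu^{-2}+L^3\varrho^{-2}\nu^{-3}.$$
If $s\le2L/\nu$, then (6) gives $s\le8E$. If $L/\nu>\varrho/48$, the initial grid gives an error of at most $L/\nu\le48^2E$. We may therefore assume $s>2L/\nu$ and $L/\nu\le\varrho/48$. The initial value $\delta_0$ of $\delta$ then satisfies $s/2\le s-L/\nu\le\delta_0\le L$.

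2. *Invariants.* Stage $k$ consists of the tests with $\delta=\delta_k:=2^{-k}\delta_0$. The union $U$ is the same for all tests of a stage. Throughout the run,
$$2^j\delta\le L. \tag{7}$$
Indeed, this holds at the start, and by Lemma 2(b) the level $j$ is raised only if $2^{j+1}\delta<L$.

Suppose that stage $k$ is reached without a wrong acceptance. We claim that

- $U$ contains a global minimizer and $U\subset A(f,24\delta_k)$,
- a function value of at most $\min f+8\delta_k$ has been measured.

For $k=0$ this follows from $s\le2\delta_0$. Assume it for $k$, and let (5) hold at the end of stage $k$. A cube $C\in\mathcal U$ containing a minimizer satisfies
$$f_*\le f(c(C))\le\min f+4\delta_k\le f_*+4\delta_k,$$
so it is kept. On every cube that is kept, $f\le f_*+8\delta_k\le\min f+12\delta_k$. This proves the claim for $k+1$.

3. *Cost estimation.* Let $k^*$ be the least $k\ge0$ with $\delta_k<96B\nu^{-2}$. For $k<k^*$ define
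$$\beta_k:=\begin{cases}\big(24B\nu^{-2}/\delta_k\big)^{1/2},&24\delta_k\le\varrho,\\ L/(\nu\delta_k),&24\delta_k>\varrho.\end{cases}$$
In both cases $\beta_k\le1/2$. If stage $k<k^*$ is reached without a wrong acceptance, then (1) and the claim give
$$L\lambda(U)^{1/d}\le\beta_k\nu\delta_k.$$
So Lemma 2(c) applies, and by (3) and (7) all tests of the stage have $w\le\beta_k$. In particular the loop condition holds. Moreover, $w$ doubles from one test of the stage to the next. Hence the stage costs at most
$$\frac{12\,\nu^d\beta_k^{1/4}}{1-2^{-1/4}}\le76\,\nu^d\beta_k^{1/4},$$
and it ends with a wrong acceptance with conditional probability at most $64\cdot\frac87\beta_k^3\le74\beta_k^3$.

The $\beta_k$ form two geometric sequences, so
$$\sum_{k<k^*}\beta_k^{1/4}\le\frac1{1-2^{-1/8}}+\frac1{1-2^{-1/4}}\le19.$$
Since $(1+76\cdot19)\nu^d<n$, the run is not aborted before it reaches stage $k^*$ or makes a wrong acceptance.

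4. *Error estimation.* If the first wrong acceptance occurs in stage $k<k^*$, the error is at most $8\delta_k$. If there is none before stage $k^*$, the error is at most $8\delta_{k^*}$. Therefore
$$\Delta(R_n,f)\le768B\nu^{-2}+592\sum_{k<k^*}\delta_k\beta_k^3.$$
Summing the two geometric series gives
$$\sum_{k<k^*}\delta_k\beta_k^3\le41B\nu^{-2}+768L^3\varrho^{-2}\nu^{-3}.\qquad□$$

**Remark 4** Every measurement of $R_n$ is a sum of at most $n^{1/(2d)}$ function values, and it is essential that such a sum counts as one measurement. Sums of bounded length would not suffice, since they can be simulated by function values and Theorem 11 then applies.

## 3 Optimality results

We prove lower bounds which show that, under (2) and for large $n$,

- $R_n$ is optimal up to an absolute constant, even among methods that know $L,D,\varrho$,
- linear information and randomization cannot replace adaption,
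- for unknown $L$, neither of the two can be dispensed with.

We begin with linear measurements of a vector $z\in\mathbb R^N$. An *orthonormal information* of length $n\le N$ is a map $I(z)=(y_1,\dots,y_n)$ with $y_k=\langle u_k,z\rangle$, where $u_k$ is a Borel function of $y_1,\dots,y_{k-1}$ and $u_1,\dots,u_n$ are always orthonormal. Let $P(z)$ be the orthogonal projection onto their span.

Any $n$ measurable adaptive affine measurements of $z$ can be computed from such an $I$. To see this, apply the Gram–Schmidt process as the measurements are chosen. If a measurement vector lies in the span of the earlier ones, replace it by the first coordinate vector outside that span.

**Lemma 5** *Let $v(z)$ be a Borel function of $I(z)$ with $P(z)v(z)=0$. Then the map $z\mapsto z+v(z)$ leaves $I$ unchanged and preserves Lebesgue measure.*

**Proof** by induction on $n$. For $n=0$ the map is a translation. For $n\ge1$ the vector $u_1$ is constant, and each hyperplane $\langle u_1,z\rangle=y_1$ is mapped into itself. Identify this hyperplane with $u_1^\perp$. There the map is of the same kind, with an information of length $n-1$. The induction hypothesis and Fubini's theorem finish the proof. □

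Let $Z$ be a random vector with density
$$p(z)=\prod_{i=1}^N\frac8{3\pi}\cos^4z_i\quad\text{on }\Omega:=(-\pi/2,\pi/2)^N,$$
and $p=0$ elsewhere. Then $p\in C^2(\mathbb R^N)$, its derivatives of order at most two vanish outside $\Omega$, and $\mathbb E\sec^4Z_i=8/3$. Let $e_j$ denote the $j$-th coordinate vector.

**Lemma 6** *Let $I$ be an orthonormal information of length $n$ and let $a>0$. Let $\tau_j$ be the total variation distance between the laws of $I(Z)$ and $I(Z+ae_j)$. Then*
$$\frac1N\sum_{j=1}^N\tau_j\le6a\,(n/N)^{1/4}.$$

**Proof.** 1. *Only the measured part of the spike matters.* Let $H$ be the preimage of a Borel set under $I$. Lemma 5 with $v(z)=a(e_j-P(z)e_j)$ gives
$$\mathbb P(Z+ae_j\in H)=\int_Hp(z-ae_j)\,dz=\int_Hp\big(z-aP(z)e_j\big)\,dz. \tag{8}$$

2. *A pointwise bound.* For $z\in\Omega$ and $v\in\mathbb R^N$ put
$$r=\sum_iv_i\tan z_i,\qquad q=\sum_iv_i^2\sec^2z_i.$$
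We claim that
$$p(z)-p(z+v)\le(4|r|+8q)\,p(z). \tag{9}$$
This is trivial if $q>1/4$. Otherwise $|v_i|\le\frac12\cos z_i$, so the cosine is at least $\frac12\cos z_i$ between $z_i$ and $z_i+v_i$. In particular $z+v\in\Omega$. Taylor's formula yields
$$\log\cos(z_i+v_i)\ge\log\cos z_i-v_i\tan z_i-2v_i^2\sec^2z_i.$$
Thus $p(z+v)\ge e^{-4r-8q}p(z)$, which implies (9).

Write $P=P(Z)$ and $\tan Z=(\tan Z_i)_i$. By (8) and (9),
$$\tau_j\le4a\,\mathbb E\big|(P\tan Z)_j\big|+8a^2\,\mathbb E\sum_iP_{ij}^2\sec^2Z_i. \tag{10}$$

3. *The second term.* Put
$$S:=\frac1N\,\mathbb E\sum_iP_{ii}\sec^2Z_i.$$
Since $\sum_jP_{ij}^2=P_{ii}$, the average over $j$ of the second term in (10) is $8a^2S$. Since $\sum_iP_{ii}^2\le\sum_iP_{ii}=n$, the Cauchy–Schwarz inequality gives $S\le\sqrt{8n/(3N)}$.

4. *The first term.* The vector $u_k=u_k(z)$ is a function of the first $k-1$ measurements and is orthogonal to $u_1,\dots,u_{k-1}$. Lemma 5, applied to these measurements, shows that
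$$\int p\big(z+\sigma u_k(z)\big)\,dz=1\qquad\text{for all }\sigma\in\mathbb R.$$
As $p$ is $C^2$ with compact support, we may differentiate twice under the integral at $\sigma=0$. We obtain
$$16\,\mathbb E\langle u_k,\tan Z\rangle^2=4\,\mathbb E\sum_iu_{k,i}^2\sec^2Z_i.$$
Summation over $k$ gives $\mathbb E\sum_j(P\tan Z)_j^2=NS/4$. By the Cauchy–Schwarz inequality, the average over $j$ of the first term in (10) is at most $2a\sqrt S$.

With $\gamma=a\sqrt S$, the average of the $\tau_j$ is therefore at most
$$\min\{1,\,2\gamma+8\gamma^2\}\le4\gamma\le6a(n/N)^{1/4}.\qquad□$$

We shall use $a=2\pi$ and $N\ge2^{32}n$, so that
$$\frac1N\sum_j\tau_j\le\frac14. \tag{11}$$
Let $J$ be uniform on $\{1,\dots,N\}$ and independent of $Z$, and put
$$b_i:=\frac38+\frac{(Z+2\pi e_J)_i}{4\pi}. \tag{12}$$
Then $b_J\in(\frac34,1)$, and $b_i\in(\frac14,\frac12)$ for $i\ne J$.

For a cube $C$ of side $h$ define the pyramid
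$$\varphi_C(x)=\max\{0,\ h/2-\|x-c(C)\|\}.$$
It vanishes outside the interior of $C$. For cubes with disjoint interiors, $\sum_C\xi_C\varphi_C$ has Lipschitz constant $\max_C|\xi_C|$.

**Theorem 7** *Assume (2) and $n^{1/d}\ge LD^{2/d}$. Then*
$$e_n^{\rm lin}(F^d_{L,D,\varrho})\ge c_2\,Bn^{-2/d}.$$

**Proof.** Let
$$m=\lceil(2^{32}n)^{1/d}\rceil,\qquad N=m^d,\qquad h=\frac B{32Lm^2},\qquad l=mh.$$
Then $l\le1$. Divide $W=[0,l]^d$ into cubes $C_1,\dots,C_N$ of side $h$. For $b\in[\frac14,1]^N$ put
$$f_b(x)=L\operatorname{dist}(x,W)-L\sum_ib_i\varphi_{C_i}(x).$$
The first term vanishes on $W$ and the second outside its interior, so $f_b$ has Lipschitz constant $L$.

We check (1). Let $\varepsilon=Lh/8$. Then $\min f_b\le-\varepsilon$ and
$$l\sqrt{\delta/\varepsilon}=\frac{\sqrt{B\delta}}{2L}.$$
If $\delta<\varepsilon$, the level set lies in $W$ and meets each $C_i$ within a cube of side $8\delta/L$. Hence
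$$\lambda(A(f_b,\delta))^{1/d}\le l\delta/\varepsilon\le l\sqrt{\delta/\varepsilon}.$$
If $\varepsilon\le\delta\le\varrho$, the level set lies in $[0,l+\delta/L]^d$. Here $l\le l\sqrt{\delta/\varepsilon}$, and $\delta/L\le\sqrt{B\delta}/(2L)$ by (2). So $f_b\in F^d_{L,D,\varrho}$.

Now let $Q$ have cost $n$, fix $\omega$, and draw $b$ according to (12). The function $f_b$ depends affinely on $Z+2\pi e_J$. The output is therefore a function of $I(Z+2\pi e_J)$ for some orthonormal information $I$ of length $n$. Let $H_j$ be the set of values of $I$ that lead to an output in the interior of $C_j$. These sets are disjoint. By (11), the output lies in the interior of $C_J$ with probability at most
$$\frac1N\sum_j\big(\mathbb P(I(Z)\in H_j)+\tau_j\big)\le\frac1N+\frac14\le\frac12.$$
Everywhere else $f_b\ge-Lh/4$, whereas $\min f_b\le-3Lh/8$. The mean error is thus at least $\varepsilon/2=B/(512m^2)$.

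By Fubini's theorem, the same bound holds for the average of $\Delta(Q,f_b)$ over $b$. Finally, $m\le2^{33}n^{1/d}$. □

Together with Theorem 3 this gives the following.

**Corollary 8** *Assume (2) and $n^{1/d}\ge\max\{LD^{2/d},\,L\varrho^{-2}D^{-2/d}\}$. Then*
$$c_2Bn^{-2/d}\le e_n^{\rm lin}(F^d_{L,D,\varrho})\le\Delta(R_n,F^d_{L,D,\varrho})\le2c_1Bn^{-2/d}.$$

**Remark 9** Take $h=1/m$ and $W=[0,1]^d$ in the proof of Theorem 7. This shows that, for all $n$, the error numbers $e_n^{\rm lin}$ of the class of all functions with Lipschitz constant $L$ are at least an absolute multiple of $Ln^{-1/d}$. A grid attains this order.

Next we consider non-adaptive methods. The grid shows that the rate in the following bound is also sharp.

**Theorem 10** *Assume (2) and put $\theta=\frac12-\sqrt{\varrho/B}>0$. For all sufficiently large $n$, every non-adaptive Monte Carlo method $Q$ with $n$ linear measurements satisfies*
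$$\Delta(Q,F^d_{L,D,\varrho})\ge c_3\,\theta Ln^{-1/d}.$$

**Proof.** Let $m$ be the least even integer with $N:=m^d\ge2^{32}n$. Divide $[0,1]^d$ into cubes $C_1,\dots,C_N$ of side $h=1/m$, and match them into pairs with a common face. Let $W_j$ be the union of $C_j$ and its partner. With $J$ and $b$ as in (12), put
$$f(x)=(1-\theta)L\operatorname{dist}(x,W_J)-\theta L\sum_ib_i\varphi_{C_i}(x).$$
This function has Lipschitz constant $L$ and minimum $-\theta Lb_Jh/2$. Outside the interior of $C_J$ it exceeds its minimum by at least $\varepsilon:=\theta Lh/8$.

Since $f(x)-\min f\ge(1-\theta)L\operatorname{dist}(x,W_J)$, we have
$$\lambda(A(f,\delta))^{1/d}\le2h+\frac{2\delta}{(1-\theta)L}. \tag{13}$$
For $\delta\ge\varepsilon$ the right side is at most $18\delta/(\theta L)$. For $\delta<\varepsilon$ the level set is a cube of side at most $3\delta/(\theta L)$. Hence (1) holds for $\delta\le(\theta/18)^2B$. By the choice of $\theta$, we have $2\delta/(1-\theta)<\sqrt{B\delta}$ for $0<\delta\le\varrho$. So (13) gives (1) on the remaining compact range of $\delta$ once $h$ is small. Thus $f\in F^d_{L,D,\varrho}$ for large $n$.

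Fix $\omega$. As the functionals do not depend on the data, the output is a function of $W_J$ and $I(Z+2\pi e_J)$, with the same $I$ for all pairs. For a pair $\{i,j\}$, the probabilities of an output in the interior of $C_J$, given $J=i$ and given $J=j$, add up to at most $1+\tau_i+\tau_j$. By (11), the overall probability of such an output is at most $3/4$. The mean error is at least $\varepsilon/4=\theta L/(32m)$, and we conclude as in Theorem 7. □

Finally, we show that Theorem 3 needs both of its resources. For function values the argument is the familiar one of hiding a well in an unvisited cell, and we include it for comparison. For linear information we must also control a perturbation that may be spread over many scales.

**Theorem 11** *Let $K\in\mathbb N$, $\varrho\le L_0^2D^{2/d}/4$ and $L_k=2^kL_0$. For all sufficiently large $n$ the following holds. Let $Q$ be a deterministic method with $n$ linear measurements, or a Monte Carlo method with $n$ function values. Then there is an $i\in\{1,\dots,K\}$ with*
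$$\Delta(Q,F^d_{L_i,D,\varrho})\ge2^{-23}\,K^{2/d}\,L_i^2D^{2/d}n^{-2/d}.$$

**Proof.** 1. *The fooling functions.* Put
$$\kappa=256D^{-2/d},\qquad m=\lceil(4n/K)^{1/d}\rceil,\qquad l_k=\frac{L_k}{32\kappa m},$$
$$g(x)=\min\{\kappa\|x\|^2,\ L_0\|x\|/2\}.$$
The function $g$ has Lipschitz constant $L_0$. Let $n\ge K$ be so large that $2l_K\le1$ and $4\kappa l_K\le L_0/100$. On $[0,2l_K]^d$ we then have $g(x)=\kappa\|x\|^2$, and there $g$ has Lipschitz constant $L_0/100$.

Divide each of the cubes $W_k=[l_k,2l_k]^d$, $1\le k\le K$, into $m^d$ equal cells. This gives $Km^d\ge2(n+1)$ cells with disjoint interiors. We say that $\psi=\sum_C\xi_C\varphi_C$ has *type $i$* if $|\xi_C|\le L_i/2$ for all cells and $\xi_C=-L_i/2$ for some cell $C\subset W_i$. We claim that then
$$f:=g+\psi\in F^d_{L_i,D,\varrho}\quad\text{and}\quad\min f\le-4\varepsilon,\qquad\text{where }\varepsilon:=\kappa l_i^2. \tag{14}$$

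The Lipschitz constant of $f$ is at most $L_0+L_i/2\le L_i$. At the centre of the distinguished cell, $g\le4\varepsilon$ and $\psi=-8\varepsilon$. This gives the bound on $\min f$. On $W_k$ we have $|\psi|\le L_il_k/(4m)=8\kappa l_il_k$, and so
$$|\psi(x)|\le8\kappa l_i\|x\|\qquad\text{for all }x. \tag{15}$$

Let $\varepsilon\le\delta\le\varrho$ and $x\in A(f,\delta)$, so that $f(x)\le\delta$. Where $g(x)=L_0\|x\|/2$, the function $\psi$ vanishes and $\|x\|\le2\delta/L_0$. Elsewhere (15) gives
$$\|x\|\le8l_i+\sqrt{\delta/\kappa}\le9\sqrt{\delta/\kappa}.$$
In both cases $\|x\|\le D^{1/d}\sqrt\delta$, as required.

Now let $\delta<\varepsilon$ and $x\in A(f,\delta)$. Then $f(x)<-3\varepsilon$, so $x$ lies in a cell $C\subset W_k$, of side $h=l_k/m$, with $\xi_C\le-6\varepsilon/h$. By (15), $\|x\|<8l_i$. Hence $l_k\le4l_i$ and $C\subset[0,8l_i]^d$. It follows that $|\xi_C|\ge3L_i/64$, which is more than twice the Lipschitz constant of $g$ on $C$. Therefore
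$$f(y)\ge\min f+\tfrac12|\xi_C|\,\|y-c(C)\|\qquad\text{for }y\in C,$$
and the level set meets $C$ within a cube of side $4\delta/|\xi_C|\le h\delta/\varepsilon$. Summing over the cells gives
$$\lambda(A(f,\delta))^{1/d}\le8l_i\delta/\varepsilon\le8\sqrt{\delta/\kappa}\le D^{1/d}\sqrt\delta.$$
This proves (14).

2. *Deterministic linear information.* Run $Q$ on $g$. It uses $n$ functionals and returns a point $x_*$. There are more than $n+1$ cells, so some $\psi=\sum_C\xi_C\varphi_C\ne0$ is annihilated by these functionals and vanishes at $x_*$. Choose $i$ such that a coefficient of largest modulus belongs to a cell of $W_i$. After multiplication by a real number, $\psi$ has type $i$. On $f=g+\psi$ the method sees the same data and again returns $x_*$. Since $f(x_*)=g(x_*)\ge0$, its error is at least $4\varepsilon$.

3. *Random function values.* Run $Q$ on $g$. There is a cell $C$, say in $W_i$, whose interior contains a knot or the output with probability at most $(n+1)/(Km^d)\le1/2$. Take $\psi=-L_i\varphi_C/2$. With probability at least $1/2$, the runs on $g$ and on $f=g+\psi$ agree and end outside the interior of $C$. So $\Delta(Q,f)\ge2\varepsilon$.

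In both cases the error is at least $2\varepsilon=2^{-17}L_i^2D^{2/d}m^{-2}$, and $m\le8(n/K)^{1/d}$. □

**Remark 12** The factor $K^{2/d}$ is sharp. By Theorem 3 of HORN (2006), his deterministic algorithm for known $L$ has error at most $c_4Bn^{-2/d}$ with $n$ function values, for large $n$. Run it for each of $L_1,\dots,L_K$, stop each run after $\lfloor n/K\rfloor$ values, and return the best point. Every $L\in[L_0,2^KL_0]$ satisfies $L\le L_k\le2L$ for some $k\in\{1,\dots,K\}$. This completes the table of Section 1.
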